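\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bXc}{\boldsymbol{\mathcal{X}}}
\newcommand{\Con}{{\bf [C$_{\boldsymbol{1}}$]}}
\newcommand{\Conn}{{\bf [C$_{\boldsymbol{2}}$]}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}

\title{A short proof of the coupling theorem for threshold $F^\al$-schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of He and Borovkov on threshold $F^\alpha$-schemes couples such a sequence with an ordinary $F^\alpha$-scheme so that their partial maxima and record indicators eventually coincide. We give a short self-contained proof. The given sequence is left unchanged, and the $F^\alpha$-scheme is obtained from it term by term, by a single acceptance--rejection rule. The thresholds need not be monotone. The coupling succeeds almost surely provided that no observation has an atom at the right endpoint of~$F$. This proviso is used tacitly in the original proof, and we show that no coupling succeeds almost surely without it.
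\end{abstract}

\section{Introduction and main results}

For a sequence $\bX=\{X_n\}_{n\ge1}$ of real random variables (r.v.'s), write $M_n:=\bigvee_{k\le n}X_k$ for its partial maxima. Its record indicators and record counts are
\begin{equation}
\label{ind}
I_1:=1,\qquad I_n:=\ind(M_n>M_{n-1}),\quad n\ge2,\qquad N_n:=\sum_{k\le n}I_k .
\end{equation}

These quantities are well understood for Nevzorov's $F^\al$-scheme, see~\cite{Ne01}. This is a sequence $\bXc=\{\Xc_n\}_{n\ge1}$ of independent r.v.'s in which $\Xc_n$ has distribution function (d.f.) $F^{\al_n}$, where $F$ is a continuous d.f.\ and $\bal=\{\al_n\}_{n\ge1}$ is a sequence of positive numbers. The symbols $\Mc_n$, $\Ic_n$, $\Nc_n$ will stand for the counterparts of $M_n$, $I_n$, $N_n$ for~$\bXc$. The $\Ic_n$'s are independent, with means $p_n:=\al_n/s_n$, where $s_n:=\al_1+\cdots+\al_n$. Thus $\Nc_n$ has mean $E_n:=\sum_{k\le n}p_k$ and variance $V_n:=\sum_{k\le n}p_k(1-p_k)$. Under the condition

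\medskip
\Con~~$s_n\to\infty$ as $n\to\infty$,
\medskip

\noindent one has $E_n\to\infty$, and the following limit theorems hold~\cite{DoKlPaSt13}:
\begin{enumerate}
\item[(A1)] $\Nc_n/E_n\to1$ a.s.;
\item[(A2)] if $V_n\to\infty$, then $V_n^{-1/2}(\Nc_n-E_n)\todi N(0,1)$.
\end{enumerate}

Results of this kind can be transferred to dependent sequences by coupling. For certain stationary sequences, suitable couplings go back to Haiman, see~\cite{HaPu93} and the references given there. He and Borovkov~\cite{HeBo20} found one for sequences that resemble an $F^\al$-scheme only above given levels~$\ell_n$. The aim of this note is to simplify the proof of their coupling theorem, Theorem~1 of~\cite{HeBo20}. We quote that paper in its arXiv version throughout.

Let $F_n$ be the d.f.\ of $X_n$, let $x^*:=\sup\{x:F(x)<1\}\le\infty$ be the right endpoint of~$F$, and let ``ev.'' mean ``for all large enough~$n$''. Following~\cite{HeBo20}, we call $\bX$ a threshold $F^\al$-scheme when it meets the next condition.

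\medskip
\Conn~~{\em For some continuous d.f.\ $F$, positive sequence $\bal$ obeying \Con\ and real sequence $\{\ell_n\}_{n\ge1}$, one has$:$
\begin{enumerate}
\item[\rm(i)] $X_n\le x^*$ a.s., $n\ge1;$
\item[\rm(ii)] $\pr(X_n\le x\,|\,X_1,\ldots,X_{n-1})=F_n(x)$ a.s.\ for each $x\ge\ell_n$, $n\ge2;$
\item[\rm(iii)] the numbers $\de_n:=\int_{(\ell_n,\infty)}|d(F_n-F^{\al_n})|$ have a finite sum$;$
\item[\rm(iv)] $\pr(\Mc_n>\ell_n\ {\rm ev.})=1$ in the $F^\al$-scheme with parameters $F$ and~$\bal$.
\end{enumerate}}

In~\cite{HeBo20}, part~(i) is expressed in an equivalent way through quantile functions, and $\{\ell_n\}$ is also required to be non-decreasing, which we will not need. Criteria for~(iv) are given in Corollary~2 of that paper. Put
\[
H:=\{X_n<x^*\ \mbox{for all}\ n\ge1\}.
\]
By~(i), $\pr(H)=1$ if and only if none of the $X_n$'s has an atom at~$x^*$. This is automatic when $x^*=\infty$.

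\begin{theo}\label{th1}
Let $\bX$ satisfy \Conn.
\begin{enumerate}
\item[\rm(a)] On an extension of the probability space carrying $\bX$, there exist an $F^\al$-scheme $\bXc$ with parameters $F,$ $\bal$ and a random time $T$, a.s.\ finite on~$H$, such that
\[
(M_n,I_n)=(\Mc_n,\Ic_n)\quad\mbox{for all}\quad n\ge T.
\]
In particular, $T<\infty$ a.s.\ if none of the $X_n$'s has an atom at~$x^*$.
\item[\rm(b)] For every coupling of $\bX$ with such a scheme, one has $M_n>\Mc_n$ ev.\ a.s.\ on~$H^c$.
\end{enumerate}
\end{theo}

\begin{rema}\label{re1}
\rm Theorem~1 of~\cite{HeBo20} asserts that $T<\infty$ a.s.\ and does not mention atoms. Their absence is used in its proof, at the point where $F(M_{T_2})<1$ is inferred from~(i), and it does not follow from~\Conn. For example, let $F$ be uniform on $(0,1)$, $\al_n\equiv1$, $\ell_n\equiv0$, $X_1\equiv1$, and let $X_2,X_3,\ldots$ be independent with d.f.~$F$. Then \Conn\ holds, with $\de_1=2$ and $\de_n=0$ for $n\ge2$, but $M_n=1>\Mc_n$ a.s.\ for all~$n$. By part~(b), the assertion fails whenever there is an atom at~$x^*$. So part~(a) establishes the theorem of~\cite{HeBo20} in every case in which it is true.
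\end{rema}

As in~\cite{HeBo20}, limit theorems for the record counts follow at once.

\begin{coro}\label{co1}
If \Conn\ holds and none of the $X_n$'s has an atom at~$x^*$, then, under the coupling of Theorem~{\rm\ref{th1}(a)}, $N_n-\Nc_n$ is a.s.\ eventually constant. In particular, {\rm(A1)} and {\rm(A2)} hold with $N_n$ in place of~$\Nc_n$.
\end{coro}

The only earlier proof of the coupling theorem known to us is the original one. It generates both sequences from common uniform r.v.'s by (conditional) quantile transforms, and uses the Borel--Cantelli lemma to match the times at which they exceed the thresholds. It then alters both sequences recursively with the help of Dobrushin's maximal coupling theorem~\cite{Do70}, regenerating all the later $X_k$'s after each step, and uses the Borel--Cantelli lemma again to match the exceeding values. Lastly, it compares the record indicators in both directions and deduces the equality of the maxima.

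We keep the plan of~\cite{HeBo20}, which is to match the observations above the thresholds and wait until the early discrepancies are overtaken. The simplification comes from reading~(ii) as a statement about the censored observations $X_n\vee\ell_n$: they are independent. (This formalizes the comment on~(ii) made in~\cite{HeBo20}.) Hence any rule that computes $\Xc_n$ from $X_n\vee\ell_n$ and fresh randomness yields an independent sequence, whatever the dependence in $\bX$ below the thresholds. There is then no need for quantile transforms, for recursion or for altering~$\bX$, and one application of the Borel--Cantelli lemma suffices. The rule we use is the classical acceptance--rejection form of the maximal coupling (cf.~\cite{Li92,Th00}), with acceptance forbidden at or below the threshold. Its properties are verified below. Finally, we compare the maxima first, so that by~\eqref{ind} the indicators require no separate argument.

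\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th1}]
In any $F^\al$-scheme obeying \Con, the d.f.\ $F^{s_n}$ of $\Mc_n$ is continuous and tends to zero at each $x<x^*$. Therefore, a.s.,
\begin{equation}
\label{top}
\Mc_n<x^*\ \mbox{ for all }n,\qquad \Mc_n\uparrow x^* .
\end{equation}
This already gives~(b), since $M_n\ge x^*$ ev.\ on~$H^c$. We turn to~(a).

\smallskip
{\em The coupling.} Let $f_n$ and $g_n$ be Borel densities of the distributions $F_n$ and $F^{\al_n}$ with respect to their sum~$\mu_n$, and set
\[
h_n(x):=\bigl(f_n(x)\wedge g_n(x)\bigr)\ind(x>\ell_n),\qquad r_n:=1-\int h_n\,d\mu_n .
\]
Take r.v.'s $U_1,Z_1,U_2,Z_2,\ldots,$ independent of each other and of~$\bX$, where $U_n$ is uniform on $(0,1)$ and $Z_n$ has $\mu_n$-density $(g_n-h_n)/r_n$ (if $r_n=0$, let $Z_n:=0$). Define
\[
\Xc_n:=\begin{cases}
X_n&\mbox{on }A_n:=\{U_nf_n(X_n)<h_n(X_n)\},\\
Z_n&\mbox{on }A_n^c.
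\end{cases}
\]
As $0\le h_n\le f_n$, we have $\pr(X_n\in dx;A_n)=h_n\,d\mu_n$, and so $\pr(A_n^c)=r_n$. Since $Z_n$ is independent of~$A_n$, it follows that
\begin{equation}
\label{rej}
\pr(X_n\in dx;A_n^c)=(f_n-h_n)\,d\mu_n,\qquad
\pr(\Xc_n\in dx;A_n^c)=(g_n-h_n)\,d\mu_n .
\end{equation}
Thus $\Xc_n$ has density $h_n+(g_n-h_n)=g_n$, that is, d.f.~$F^{\al_n}$.

To check independence, put $Y_n:=X_n\vee\ell_n$. By \Conn(ii), for $n\ge2$ and $x\in\R$,
\[
\pr(Y_n\le x\,|\,X_1,\ldots,X_{n-1})=F_n(x)\ind(x\ge\ell_n)\quad\mbox{a.s.}
\]
The right-hand side is non-random, so each $Y_n$ is independent of $(Y_1,\ldots,Y_{n-1})$. Hence the triples $(Y_n,U_n,Z_n)$, $n\ge1$, are independent. As $h_n$ vanishes on $(-\infty,\ell_n]$, replacing $X_n$ by $Y_n$ in the definition of $\Xc_n$ changes nothing, so $\Xc_n$ is a function of the $n$th triple. Therefore $\bXc$ is the required $F^\al$-scheme.

\smallskip
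{\em Comparison of the maxima.} By~\eqref{rej},
\begin{align*}
\pr(X_n\ne\Xc_n,\ X_n\vee\Xc_n>\ell_n)
&\le\pr(X_n>\ell_n;A_n^c)+\pr(\Xc_n>\ell_n;A_n^c)\\
&=\int_{(\ell_n,\infty)}|f_n-g_n|\,d\mu_n=\de_n .
\end{align*}
By the Borel--Cantelli lemma and \Conn(iii),(iv), there is a.s.\ a least $m\ge1$ such that, for every $k>m$,
\begin{equation}
\label{alt}
X_k=\Xc_k\qquad\mbox{or}\qquad X_k\vee\Xc_k\le\ell_k<\Mc_k .
\end{equation}
By~\eqref{top}, the time $\tau:=\inf\{n:\Mc_n>M_m\vee\Mc_m\}$ is a.s.\ finite on~$H$.

Let $n\ge\tau$. For each $k\le n$, the values $X_k$ and $\Xc_k$ are either equal or both less than~$\Mc_n$. This follows from the definition of $\tau$ if $k\le m$, and from~\eqref{alt} if $k>m$. So $X_k\le\Mc_n$ for all $k\le n$, with equality at an index where $\Xc_k=\Mc_n$. That is, $M_n=\Mc_n$. In view of~\eqref{ind}, assertion~(a) holds with $T:=\tau+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
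Here $T<\infty$ a.s., and $N_n-\Nc_n=N_T-\Nc_T$ for $n\ge T$. This difference tends to zero a.s.\ when divided by any sequence tending to infinity, such as $E_n$ in~(A1) or $V_n^{1/2}$ in~(A2).
\end{proof}

\end{document}
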